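# Active Learning of Nondeterministic Finite State Machines without Complete Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of observable nondeterministic finite state machines (ONFSMs) when each output query shows only one of the possible responses. Pacharoen, Aoki, Bhattarakosol, and Surarerks gave a polynomial query bound under the assumption that $k$ repetitions of any input sequence reveal all of its responses. No finite $k$ has this property once a nondeterministic transition lies on a cycle. We present an algorithm, $L^*_{BT}$, that needs only the first $2d$ nondeterministic steps of a query to be resolved in all ways, where $d$ is the number of nondeterministic states. It is polynomial for every fixed $d$, even when the number of responses grows exponentially with the length of the input. Suppose that $k_j$ repetitions reveal all resolutions of the first $j$ nondeterministic steps and that counterexamples have length $m$. For fixed $d\ge1$, the worst-case cost of learning is then $\sum_{t=1}^{d}k_{2d+1-t}m^t$, up to logarithmic factors and a fixed polynomial in the size of the machine. The lower bound is unconditional. It also shows that polynomial learning is impossible if $2d$ is replaced by $2d-1$.

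## 1. Introduction

Automata learning supplies formal models of systems that can be executed but not inspected. Most active methods descend from Angluin's algorithm $L^*$ [1], in which a *Learner* asks a *Teacher* about individual words and submits conjectures, receiving a counterexample to each wrong one. For a deterministic machine with $n$ states and input set $I$, the technique of Rivest and Schapire [2] needs $O(|I|n^2+n\log m)$ queries, where $m$ bounds the length of the counterexamples. Recent algorithms such as $L^\#$ [3] have the same bound.

Many reactive systems can answer the same inputs in several ways. El-Fakih et al. [4] adapted $L^*$ to ONFSMs by letting the Teacher return all responses to a query. Khalili and Tacchella [5] also learn nondeterministic Mealy machines, and Pferscher and Aichernig [6] combine ONFSM learning with abstraction. When only some responses are seen, Volpato and Tretmans [7] construct approximate models, and Tappler et al. [8] prove convergence in the limit for Markov decision processes.

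The work closest to ours is that of Pacharoen et al. [9], who count every execution of the system. Their algorithm $L^*_{NM}$ identifies an ONFSM with output set $O$ using
$$O(kn|I|^2|O|+kmn^2|I||O|)$$
output queries. It relies on the *complete testing assumption* [10], which says that $k$ repetitions of any input sequence reveal all its responses. They point out two difficulties: $k$ is hard to select, and machines with exponentially many responses are not learned efficiently.

The second difficulty arises already in their four-state running example. There, the input $abb$ returns to the initial state with either of two responses, so covering inputs of length $m$ requires $k\ge2^{\lfloor m/3\rfloor}$. The counterexample processing of [2, 3] does not remove the difficulty, because it also replays long parts of counterexamples. We know of no earlier polynomial bound for exact learning in this model that allows nondeterministic transitions on cycles.

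In this paper we replace complete testing by a weaker assumption, which is satisfiable for every ONFSM: $k_j$ repetitions reveal all resolutions of the first $j$ nondeterministic steps. For a machine with $d\ge1$ nondeterministic states, our algorithm $L^*_{BT}$ uses at most $n$ equivalence queries and
$$O\left(k_{2d}\,(|I|n^2+dnm)+d^2\sum_{t=2}^{d}k_{2d+1-t}\binom{m+1}{t}\right)$$
output queries. It need not know $n$ or $d$. On the example above, where $d=1$, the cost is linear in $m$. We then prove that the depth $2d$ is optimal and that each term $k_{2d+1-t}m^t$, for $1\le t\le d$, is necessary up to logarithmic factors.

Several classical ideas enter the proofs. The table and the binary search come from [1, 2]. Our checks have the shape of the tests of Vasilevskii [11] and Chow [12], and their analysis adapts the refinement argument of Moore [13]. The lower bound combines a combination lock [11, 13] with a version of Angluin's approximate fingerprint construction [14]. Bounding the scheduling decisions in an execution, rather than its length, is familiar from the testing of concurrent programs [15].

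Section 2 fixes notation. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Background

*Definition 1 (ONFSM).* An ONFSM is a tuple $M=(Q,I,O,\delta,q_0)$ with finite sets of states, inputs, and outputs, an initial state $q_0$, and a function $\delta:Q\times I\to2^{Q\times O}$. For all $q,i,o$, at most one $q'$ satisfies $(q',o)\in\delta(q,i)$. We write $\mathrm{out}(q,i)$ for the set of outputs occurring in $\delta(q,i)$.

*Definition 2 (language).* A *trace* is the sequence of input/output pairs along a path from $q_0$. Its outputs form a *response* to its inputs. The language $\mathscr L(M)$ is the set of all traces.

As in [9], the unknown machine is *completely specified*, so that no set $\mathrm{out}(q,i)$ is empty. It is also *reduced*, so that all states are reachable and no two have the same language. We put $n=|Q|$.

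*Definition 3 (choice).* A step from $q$ on input $i$ is a *choice* if $|\mathrm{out}(q,i)|\ge2$. A state is *nondeterministic* if some step from it is a choice. The set of these states is $N$, and $d=|N|$.

A sequence of input/output pairs may involve few choices from one state and many from another. We therefore record the output sets in the sequence itself.

*Definition 4 (annotated word).* A *letter* is a triple $(i,Y,o)$ with $i\in I$ and $o\in Y\subseteq O$. It is a *choice letter* if $|Y|\ge2$. Put $q\cdot(i,Y,o)=q'$ if $\mathrm{out}(q,i)=Y$ and $(q',o)\in\delta(q,i)$. In all other cases the result is a new absorbing element $\bot$. This action extends to words of letters.

An element $q\in Q\cup\{\bot\}$ *admits* a word $v$ if $q\cdot v\ne\bot$. Put $\mu(v)=1$ if $q_0$ admits $v$, and $\mu(v)=0$ otherwise.

The *weight* $\|v\|$ is the number of choice letters in $v$. The *depth* is given by $\mathrm{dp}(\epsilon)=1$ and $\mathrm{dp}(va)=\|v\|+1$ for a letter $a$.

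Note that $\mathrm{dp}(uv)\le\|u\|+\mathrm{dp}(v)$, and that $N$ consists exactly of the states that admit some choice letter.

## 3. Inference of ONFSMs

An *output query* resets the system, applies an input sequence, and returns one response. An *equivalence query* submits an ONFSM $H$. The Teacher answers *yes* if $\mathscr L(H)=\mathscr L(M)$ and otherwise returns an arbitrary element of the symmetric difference. We let $m\ge2$ bound the lengths of the counterexamples received so far. A *batch* is a series of successive output queries with the same input sequence.

*Definition 5 (bounded testing assumption).* The assumption holds *to depth $D$*, with numbers $k_1\le\dots\le k_D$, if the following is true for every $j\le D$ and every batch of $k_j$ queries on an input sequence $x$. Each trace that has at most $j$ choices, and whose inputs form a prefix of $x$, is a prefix of a trace observed in the batch.

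*Remark 6.* Complete testing implies bounded testing to every depth with $k_j=k$, since every trace can be extended.

The converse fails. If a trace $uv$ ends in a cycle $v$ that contains a choice, the inputs of $uv^j$ have at least $j+1$ responses, so complete testing holds for no $k$. In contrast, every ONFSM can satisfy Definition 5 with $k_j=|O|^j$. It suffices to resolve the $g$th choice of a query by the $g$th least significant base-$|O|$ digit of a query counter.

**Lemma 7.** *Suppose that bounded testing holds to depth $j$. One batch of $k_j$ queries on $x$ determines $\mu(v)$ for all words $v$ with inputs $x$ and depth at most $j$. One batch of this size also determines $\mathrm{out}(q_0\cdot u,i)$, for given $i$ and $u$ with $\mu(u)=1$ and $\|u\|<j$.*

*Proof.* If $\mu(u)=1$, the trace underlying $u$ has exactly $\|u\|$ choices. When $\|u\|<j$, each of its one-step extensions has at most $j$ choices. Hence, in a batch whose inputs begin with those of $u$ followed by $i$, the outputs observed immediately after this trace are exactly $\mathrm{out}(q_0\cdot u,i)$.

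To evaluate $\mu(v)$, apply this to the proper prefixes of $v$ from left to right, and stop at the first letter whose output set is wrong. □

### 3.1. Observation Table

The table consists of a prefix-closed set $S$ of words admitted by $q_0$, a set $E$ of words called *columns*, and a small subset $W\subseteq E$ containing $\epsilon$. Let $S^+$ be the set of admitted one-letter extensions of words in $S$. The *row* of $u\in S\cup S^+$ is $(\mu(ue))_{e\in E}$. The words of $S$ will always have distinct rows. We call $s\in S$ nondeterministic if $q_0\cdot s\in N$.

*Definition 8 (closed table).* The table is *closed* if every word of $S^+$ has the row of some word of $S$.

*Definition 9 (conjecture).* The conjecture $H$ of a closed table has state set $S$ and initial state $\epsilon$. For each $s\,(i,Y,o)\in S^+$, it has a transition labelled $i/o$ from $s$ to the word of $S$ with the same row as $s\,(i,Y,o)$.

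Thus $H$ is a completely specified ONFSM, and $s$ has the same output sets in $H$ as $q_0\cdot s$ has in $M$.

### 3.2. The Algorithm

Algorithm 1 describes $L^*_{BT}$. It obtains each output set and each value of $\mu$ by Lemma 7, using the least applicable $j$. Lines 5–8 are explained in the next subsection.

```
input: the set I and the numbers k_1, k_2, ...
(1)  S := ∅;  E := {ε};  W := {ε};  Promote(ε)
(2)  loop
(3)     while some u in S⁺ has a row unlike all rows of S: Promote(u)
(4)     submit the conjecture H; if the answer is yes, return H
(5)     annotate the counterexample and cut it into blocks
(6)     perform the checks of order 1, 2, ... until one fails
(7)     add the suffixes v_2, ..., v_t of that check to W and to E
(8)     find a column by binary search, add it to E, fill the table

Promote(s):
(9)  add s to S and determine out(q_0·s, i) for every i in I
(10) if s is nondeterministic:
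(11)    if another nondeterministic word of S agrees with s on W,
           add to W a column of E on which the two differ
(12)    add to W and to E one choice letter admitted by q_0·s
(13) fill the table
```

Algorithm 1: The algorithm $L^*_{BT}$.

### 3.3. Counterexample

We first turn the counterexample into a word $w$ of length at most $m$ that is admitted by $H$ and has $\mu(w)=0$. If the counterexample lies in $\mathscr L(H)$, annotate it with the output sets of $H$. Otherwise, cut it after the first pair $i/o$ that $H$ disallows, replace $o$ by an output that $H$ allows, and annotate in the same way. The last output set then omits $o$, whereas that of $M$ contains it, so again $\mu(w)=0$.

The word $w$ may contain far too many choices to be replayed. Write $w=b_0b_1\cdots b_h$, where $b_0$ has no choice letter and every other *block* $b_j$ begins with its only choice letter. For $0\le j\le h+1$, let $s_j\in S$ be the state of $H$ after $b_0\cdots b_{j-1}$.

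*Definition 10 (check).* A *check of order* $t\ge1$ consists of indices $0\le j_1<\dots<j_t\le h$ and a column $e\in W$. Put
$$v_g=b_{j_g}\cdots b_{j_t}e\quad(2\le g\le t),\qquad v_{t+1}=e.$$
The check *fails* if $\mu(s_{j_1}b_{j_1}v_2)\ne\mu(s_{j_1+1}v_2)$.

Line 6 finds a failing check of least order. If $t=1$, line 7 adds nothing.

For line 8, write $b_{j_1}=a_1\cdots a_l$, and let $u_g$ be the state that $H$ reaches from $s_{j_1}$ by $a_1\cdots a_g$. Define
$$\alpha_g=\mu(u_g\,a_{g+1}\cdots a_l\,v_2)\qquad(0\le g\le l).$$
The failure says that $\alpha_0\ne\alpha_l$. As in [2], binary search finds $g\ge1$ with $\alpha_{g-1}\ne\alpha_g$. The new column is $a_{g+1}\cdots a_lv_2$.

### 3.4. Correctness

We first analyze an ideal execution, in which every requested value is supplied correctly. We then show that Lemma 7 covers all requests of that execution.

Two elements of $Q\cup\{\bot\}$ lie in the same *$W$-class* if they admit the same words of $W$. Let $\gamma$ be the number of $W$-classes contained in $N$, and put $\gamma^+=\max(\gamma,1)$. Clearly $\gamma\le d$, and enlarging $W$ cannot decrease $\gamma$. The Learner does not need to know this number.

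**Lemma 11.** *Some check fails. If line 6 finds a failing check of order $t$, then line 7 increases $\gamma$ by at least $t-1$. In particular, $\gamma\le d+1-t$ before line 7.*

*Proof.* The value $\mu(s_jb_j\cdots b_h)$ equals $\mu(w)=0$ for $j=0$ and equals $\mu(s_{h+1})=1$ for $j=h+1$. It therefore changes between some $j$ and $j+1$. The check with indices $j,\dots,h$ and column $\epsilon$ fails.

Now take the failing check found in line 6. For $2\le g\le t$, put
$$q_g=q_0\cdot s_{j_1}b_{j_1}\,b_{j_2}\cdots b_{j_{g-1}},\qquad q'_g=q_0\cdot s_{j_1+1}\,b_{j_2}\cdots b_{j_{g-1}}.$$
Exactly one of $q_g,q'_g$ admits $v_g$. No check of smaller order fails, which has two consequences.

(i) The elements $q_g,q'_g$ agree on every word of $W$, by the checks with indices $j_1,\dots,j_{g-1}$.

(ii) They agree on $v_f$ for $g<f\le t$, by the check with indices $j_1,\dots,j_{g-1},j_f,\dots,j_t$ and column $e$.

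Add the suffixes to $W$ in the order $v_t,\dots,v_2$. By (i) and (ii), $q_g$ and $q'_g$ are still in one class when $v_g$ is added, so $v_g$ splits that class into two nonempty parts. Since $j_g\ge1$, the word $v_g$ begins with a choice letter. Hence the part admitting it lies in $N$.

If the class was contained in $N$, it is replaced by two such classes. Otherwise, a new class contained in $N$ appears. Every other class contained in $N$ gives rise to at least one such class. Each of the $t-1$ additions therefore increases $\gamma$. □

**Lemma 12.** *Whenever the table is filled or a conjecture is made, the following hold.*

*(i) The set $S$ is prefix-closed and its rows are distinct.*

*(ii) Every word of $S\cup S^+$ has weight at most $\gamma$.*

*(iii) Every column has depth at most $\gamma^+$.*

*Proof.* Part (i) holds because, after $\epsilon$, only words of $S^+$ with new rows are promoted.

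Line 11 keeps the nondeterministic words of $S$ pairwise distinct on $W$. Indeed, by induction at most one earlier such word agrees with the new one. By line 12, the class reached by each of them is contained in $N$. So $S$ has at most $\gamma$ nondeterministic words. In a word of $S\cup S^+$, the prefixes preceding the choice letters are distinct nondeterministic words of $S$. This proves (ii).

For (iii), the column $\epsilon$ and the columns of line 12 have depth 1, and line 11 creates no column. The column of line 8 is $v_2$ preceded by a word of weight zero, so its depth is at most that of $v_2$. If $t=1$, then $v_2$ is an old column. If $t\ge2$, then $H$ has a choice, so $\gamma\ge1$ by (ii). In that case all new columns have depth at most $t-1+\gamma$, which is at most the new value of $\gamma$ by Lemma 11. □

**Theorem 13.** *Let $D=\max(2d,1)$. If bounded testing holds to depth $D$, then $L^*_{BT}$ returns a machine isomorphic to $M$ after at most $n$ equivalence queries.*

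*Proof.* Consider the ideal execution. By Lemma 12, table entries have depth at most $\gamma+\gamma^+\le D$, and line 9 uses Lemma 7 with $j\le d+1\le D$.

Next consider a check of order $t'$ performed in line 6, and let $t\ge t'$ be the least failing order. By Lemma 12, its two words have depth at most $\gamma+(t'-1)+\gamma^+$. Here $\|s_{j_1}b_{j_1}\|\le\gamma$, because only the first letter of the block can be a choice letter, and that letter extends $s_{j_1}$ to a word of $S^+$.

If $\gamma=0$, then $h=0$ and $t'=1$, so the depth is 1. Otherwise, Lemma 11 gives $\gamma\le d+1-t'$, and the depth is at most
$$2\gamma+t'-1\le 2d+1-t'. \tag{1}$$
The words of the binary search satisfy the same estimate as the failing check. Thus Lemma 7 covers every request, and the real execution is an ideal one.

Before the counterexample is processed, $u_{g-1}a_g\in S^+$ has the row of $u_g$. The column of line 8 separates these two words, and the old columns separate $u_{g-1}a_g$ from the rest of $S$. So the table is no longer closed, and $S$ grows.

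Distinct rows belong to distinct states, so $|S|\le n$ and there are at most $n-1$ counterexamples. The final conjecture has at most $n$ states and language $\mathscr L(M)$. It is isomorphic to $M$ by uniqueness of the minimal deterministic automaton over $I\times O$. □

### 3.5. Complexity

**Theorem 14.** *Under the hypothesis of Theorem 13, the number of output queries is*
$$O\left(k_D\,(|I|n^2+n\log m+dnm)+d^2\sum_{t=2}^{d}k_{2d+1-t}\binom{m+1}{t}\right), \tag{2}$$
*with an absolute constant. The running time exceeds this bound by at most a fixed polynomial factor in $n,m,|I|,|O|$.*

*Proof.* Each of lines 7, 11, and 12 adds at most $d$ words to $W$ during the whole execution. Hence $|W|\le3d+1$ and $|E|\le n+2d\le3n$.

Line 9 uses at most $n|I|$ batches. The words $s\,(i,Y,o)\,e$ for different $o\in Y$ have the same inputs and the same depth, so one batch evaluates them all. The table therefore needs at most $(1+n|I|)|E|$ batches.

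The binary searches need $O(n\log m)$ batches. The checks of order 1 need at most $2(h+1)|W|$ batches per counterexample. This is $O(1+dm)$, because $h\le m$ always and $h=0$ when $d=0$. All batches counted so far have size at most $k_D$.

By Lemma 11, checks of order $t\ge2$ occur only for counterexamples that increase $\gamma$, and only for $t\le d$. There are at most $d$ such counterexamples. Each needs at most $2|W|\binom{m+1}{t}$ batches for order $t$, and these have size at most $k_{2d+1-t}$ by (1). Summing gives (2).

Finally, each new column is at most $m$ letters longer than some word already in $W$. Queries therefore have length $O(n+(d+1)m)$, and the time bound follows. □

In the setting of [9], the method reduces to that of [2] with shared batches.

**Corollary 15.** *Under the complete testing assumption, $O(k(|I|n^2+n\log m))$ output queries and $n$ equivalence queries suffice, whatever the value of $d$.*

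*Proof.* Run the algorithm with no letter counted as a choice letter and no state counted as nondeterministic. All words then have depth 1, and complete testing gives the conclusion of Lemma 7 with $k_1=k$. The later proofs use only that $N$ is the set of states admitting a choice letter. They therefore apply with $N=\emptyset$. □

Call a system *$p$-fair* if, at every step and given any history, each possible output has probability at least $p$. The probabilities need not be independent or constant over time.

**Corollary 16.** *Fix $d\ge1$. Given $p$ and $\eta\in(0,1)$, a $p$-fair system with $d$ nondeterministic states is identified, with probability at least $1-\eta$, using at most $n$ equivalence queries and*
$$O\left(\left(\frac{|I|n^2+nm}{p^{2d}}+\frac{m^d}{p^{d+1}}\right)\log\frac{nm|I|}{p\eta}\right)$$
*output queries.*

*Proof.* If the $b$th batch is needed at depth $j$, give it size $\lceil p^{-j}\ln(2b^2p^{-j}/\eta)\rceil$. Consider the maximal traces that Definition 5 requires it to show. In each query they are mutually exclusive, and each has conditional probability at least $p^j$. So there are at most $p^{-j}$ of them, and the batch misses one with probability at most $\eta/(2b^2)$. These probabilities sum to less than $\eta$.

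If no batch misses a required trace, the proofs of Theorems 13 and 14 apply, and the number of batches is polynomial in $n,m,|I|$. The terms $p^{-(2d+1-t)}m^t$ form a geometric progression, so the largest occurs at $t=1$ or $t=d$. □

### 3.6. Extensions

The repetition numbers need not be selected in advance. The following argument is a standard use of universal search [16].

**Proposition 17.** *Assume the hypothesis of Theorem 13, and let $R$ be the bound (2) with every $k_j$ replaced by $k_D$. A Learner that knows none of $n,d,k_1,\dots,k_D$ can identify $M$ with $O(R\log^2(2k_D))$ queries of both kinds in total.*

*Proof.* For $B=1,2,4,\dots$ and $j=1,\dots,B$, start the algorithm afresh with all batch sizes equal to $2^j$. Abandon the attempt if it cannot continue or is about to exceed $B/j^2$ queries. Stop at the first *yes* and minimize that conjecture.

The attempts for one value of $B$ use $O(B)$ queries. The attempt with $j=\lceil\log_2(2k_D)\rceil$ succeeds as soon as $B$ exceeds a constant multiple of $j^2R$. □

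Polynomial learning remains possible with many nondeterministic states, provided that no single trace uses many of them.

**Proposition 18.** *Suppose that each trace makes its choices in at most $d'$ distinct states and that bounded testing holds to depth $3d'+1$. Then $n$ equivalence queries and $O(k_{3d'+1}(|I|n^2+n(m+1)^{2d'+1}))$ output queries suffice.*

*Proof.* Omit lines 7 and 10–12, so that $W=\{\epsilon\}$. A word of $S\cup S^+$ makes its choices in distinct states, so its weight is at most $d'$.

Suppose that the least failing order is $t\ge2$, and use the notation of Lemma 11. The suffixes $v_t,\dots,v_2$ successively refine the set $X=\{q_g,q'_g:2\le g\le t\}$, each strictly. Hence $|X|\ge t$.

Assume that $q_2$ admits $v_2$, the other case being symmetric. Then one trace makes choices in all of $q_2,\dots,q_t$. Since $q_t$ and $q'_t$ agree on $\epsilon$, we have $q'_t\ne\bot$. So a second trace makes choices in all of $q'_2,\dots,q'_{t-1}$. It follows that $t\le|X|\le2d'+1$.

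Consequently, columns have weight at most $2d'$, all requests have depth at most $3d'+1$, and each counterexample needs at most $(m+1)^{2d'+1}$ checks. Termination and the cost of the table follow as before. □

### 3.7. Example

Take states $z_1,z_2,z_3$, inputs $a,b,c$, and initial state $z_1$. On every input, $z_1$ and $z_2$ may output 0 or 1, while $z_3$ outputs 0. Input $a$ leads from $z_1$ to $z_2$, input $b$ leads from $z_2$ to $z_3$, and all other transitions are loops. Write $\hat a$ for $(a,\{0,1\},1)$, and define $\hat b$ and $\hat c$ likewise.

The first table may have $W=E=\{\epsilon,\hat c\}$. Its conjecture has one state and allows every trace. Suppose that the counterexample is $\hat c^{\,j}\hat a\,\hat c^{\,j}\hat b\,\hat c$, whose inputs have $2^{2j+2}$ responses.

Every check of order 1 passes. A check of order 2 finds $\mu(\hat a\hat b\hat c)=0$ and $\mu(\hat b\hat c)=1$, using depth at most 3 for every $j$. The column $\hat b\hat c$ separates $z_1$ from $z_2$. Closing the table now yields all three states, and the second conjecture is correct.

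## 4. Lower Bounds

The *cost* of a Learner is its number of output queries plus the total number of states in its conjectures. The final answer counts as a conjecture. Cost is a lower bound on running time, and the cost of $L^*_{BT}$ also satisfies (2). Some charge for size is needed, since enormous conjectures could take a majority vote over all remaining candidate machines.

Constants in this section depend only on $d$.

**Theorem 19.** *Fix $1\le t\le d$, put $\Delta=2d+1-t$, and let $r\ge2$ be a power of two. Consider either of the following settings.*

*(a) Bounded testing holds to depth $2d$ with given numbers $4d\le k_1\le\dots\le k_{2d}$. Put $k=k_\Delta$.*

*(b) The system is $p$-fair for a given $p\le1/2$. Put $k=p^{-\Delta}$.*

*For every randomized Learner, there are a system in this setting and a truthful Teacher with the following properties. The machine has two inputs, two outputs, at most $d$ nondeterministic states, and $O(\log^2(kr))$ states in all. With probability at least $1/2$, the Learner makes no correct conjecture within cost*
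$$B=\frac{kr^t}{8d\,4^d},$$
*and all counterexamples received until then have length $m$, where $r\le m=O(r\log^2(kr))$. In particular, $B=\Omega(km^t/\log^{2t}(km))$.*

### 4.1. Hard Machines

Put
$$c=d+1-t,\qquad\rho=2c+tr,\qquad\ell=\lceil8\ln(4kr^t\rho)\rceil,\qquad\Lambda=1+\log_2r+2\ell^2.$$
Inputs and outputs are bits. The input is read in *rounds* of length $\Lambda$. A round consists of one ignored bit, a *key field* of $\log_2r$ bits, and a *data field* $f_1f'_1\cdots f_\ell f'_\ell$ with $f_j,f'_j\in\{0,1\}^\ell$.

The machine has two secrets: a sequence $a=(a_1,\dots,a_t)$ of key fields and a sequence $\sigma\in\{1,\dots,\ell\}^\ell$. A data field *matches* if $f_j$ and $f'_j$ agree in position $\sigma_j$ for every $j$.

Apart from a sink, rounds begin in the states $y_1,\dots,y_c,z_1,\dots,z_t$, of which $y_1$ is initial. In each of these states except $y_c$, the first step is a choice: output 1 continues the round, and output 0 leads to the sink. Every other step has output 0. Completed rounds act as follows.

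(i) From $y_j$ the machine moves to $y_{j+1}$ for $j<c$, and from $y_c$ it moves to $z_1$.

(ii) From $z_j$ with $j<t$, it moves to $z_{j+1}$ if the key field is $a_j$, and otherwise returns to $z_j$.

(iii) From $z_t$ it moves to $y_1$ if the key field is $a_t$ and the data field matches. We then say that *the lock opens*. Otherwise it returns to $z_t$.

There are $c-1+t=d$ nondeterministic states. Within a round, the machine stores the starting state, the position, one data bit, and whether a comparison has failed. So it has $O(\Lambda)=O(\log^2(kr))$ states. Reducing it changes neither its traces nor their choices, and increases neither count.

The choices are resolved by giving each output query a *quota* $g$. The first $g$ choices produce 1, and the next produces 0. Let $g_\nu$ be the quota of the $\nu$th query.

**Lemma 20.** *In either setting, quotas can be selected, independently of the secrets and of the Learner, so that the setting's requirement holds and*
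$$\mathbb E\sum_{\nu\le B,\ g_\nu\ge\Delta}\binom{g_\nu}{t}\le\frac{r^t}{4}.$$

*Proof.* (a) Definition 5 holds if, for each $j\le2d$, any $k_j$ successive queries include all quotas $0,\dots,j$. Let the odd-numbered queries cycle through $0,\dots,\Delta-1$. Let the even-numbered queries have period $\kappa=\lfloor k/2\rfloor$, each period consisting of $\kappa-t$ zeros followed by $\Delta,\dots,2d$. Any $4d$ successive queries include all quotas below $\Delta$, and any $k$ successive queries include all quotas up to $2d$. So the requirement holds.

At most $tB/(2\kappa)\le2dB/k$ indices $\nu\le B$ have $g_\nu\ge\Delta$. Each contributes at most $4^d$, so the sum is at most $r^t/4$.

(b) Take independent quotas with $\Pr(g_\nu=g)=(1-p)p^g$. Each choice then produces 1 with probability $p$, so the system is $p$-fair. Each query contributes in expectation at most
$$\sum_{g\ge\Delta}p^g\binom gt\le(2p)^\Delta\sum_{g\ge0}2^{-g}\binom gt=2(2p)^\Delta\le\frac{2\cdot4^d}{k}.$$
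Multiplying by $B$ gives the claim. □

### 4.2. Uninformative Answers

The *default response* to an input sequence under a given quota is the response obtained when the lock never opens. It does not depend on the secrets. With unlimited quota, its successive rounds begin with the outputs $1^{c-1}0111\cdots$.

**Lemma 21.** *Fix an input sequence and a quota $g$. If $g<\Delta$, the response is the default one. If $g\ge\Delta$, there are at most $\binom gt$ values of $a$ for which it can differ from the default.*

*Proof.* Both the true and the default response under quota $g$ arise from those under unlimited quota by replacing all ones after the first $g$ by zeros. The two unlimited responses agree until the machine starts a round in $y_c$ for the second time. Before that point it has produced at least
$$(c-1)+t+(c-1)=\Delta-1$$
ones. The responses under quota $g$ can differ only if $g$ exceeds the number of ones produced before that point.

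In that case $g\ge\Delta$. Moreover, every round starting in some $z_j$ produces a one, so the lock opened within rounds $c+1,\dots,c+g$. Thus $a$ is a subsequence of at most $g$ fixed key fields. □

**Lemma 22.** *To every ONFSM $H$ with at most $B$ states, one can assign an input/output sequence of length $m=\rho\Lambda$, independent of the secrets, with the following property. For every $a$ and uniformly random $\sigma$, it is a counterexample to $H$ except with probability at most $\rho(3/4)^\ell$.*

*Proof.* We construct two sequences $w^=$ and $w^{\ne}$ of $\rho$ rounds, which differ only in their data fields. Every round except round $c$ begins with output 1, and all other outputs are 0. The key fields of rounds $c+1,\dots,c+tr$ run through all $r$ values, $t$ times over. All remaining inputs outside the data fields are 0.

View $H$ as a deterministic automaton over $I\times O$ with an added rejecting sink. It has at most $B+1<\exp(\ell/8)$ states. We fill the data fields from left to right, keeping both sequences in the same state of this automaton.

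At a slot $f_j$, more than $2^\ell\exp(-\ell/8)$ of the possible contents lead to one common state. By Hoeffding's inequality [17], a Hamming ball of radius $\ell/4$ contains at most $2^\ell\exp(-\ell/8)$ words. So two of these contents, $f$ and $\tilde f$, differ in more than $\ell/4$ positions. Fill the pair of slots $f_jf'_j$ with $ff$ in $w^=$ and with $\tilde ff$ in $w^{\ne}$. In the end, $H$ allows both sequences or neither.

Every data field of $w^=$ matches, so the lock opens by round $c+tr$. By round $\rho$, the machine is therefore asked to output 1 in $y_c$, which is impossible. Hence $w^=\notin\mathscr L(M)$.

Each data field of $w^{\ne}$ matches with probability at most $(3/4)^\ell$. If none matches, the lock stays closed and $w^{\ne}\in\mathscr L(M)$.

Assign $w^=$ to $H$ if $H$ allows both sequences, and $w^{\ne}$ otherwise. □

*Proof of Theorem 19.* Choose $a$ and $\sigma$ uniformly and independently, and use the quotas of Lemma 20. The Teacher returns the sequence of Lemma 22 whenever it is defined and is a counterexample. Otherwise it gives any truthful answer.

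Fix the quotas and the Learner's random bits. Consider the reference dialogue in which output queries receive default responses and conjectures receive the sequences of Lemma 22. Stop it before its cost exceeds $B$. This dialogue does not depend on the secrets.

By Lemma 21, the probability that one of its responses differs from the true one is at most
$$r^{-t}\sum_{\nu\le B,\ g_\nu\ge\Delta}\binom{g_\nu}{t}.$$
Averaged over the quotas, this is at most $1/4$. By Lemma 22, the probability that one of its counterexamples is invalid is at most
$$B\rho(3/4)^\ell\le B\rho\exp(-\ell/4)\le1/4.$$

With probability at least $1/2$, the real dialogue therefore equals the reference dialogue up to cost $B$, and every conjecture in it is refuted. By averaging, the same holds for some fixed pair of secrets. Finally, $m=\rho\Lambda$ lies between $r$ and $O(r\log^2(kr))$. □

**Corollary 23.** *For every fixed $d\ge1$, bounded testing to depth $2d-1$ does not permit polynomial learning, even with $k_1=\dots=k_{2d-1}=4d$. The worst-case cost is $2^{\Omega(\sqrt{n+m})}$ for arbitrarily large bounds $n$ and $m$.*

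*Proof.* Apply Theorem 19(a) with $t=1$, $r=2$, the stated numbers, and an arbitrarily large $k_{2d}=k$. Then $n+m=O(\log^2k)$, while the cost is $\Omega(k)$. □

## 5. Discussion and Conclusions

Exact learning of an ONFSM does not require all responses to the Learner's queries. For a fixed number $d\ge1$ of nondeterministic states, control over the first $2d$ choices permits polynomial learning, and control over the first $2d-1$ does not. This covers machines with exponentially many responses, which [9] left outside its efficient range. Proposition 17 also removes the need to select the number of repetitions beforehand.

For fixed $d$, the cost of $L^*_{BT}$ is $O\big(|I|n^2\sum_{t=1}^dk_{2d+1-t}m^t\big)$. When $k_1\ge4d$, Theorem 19 forces every summand, up to logarithmic factors, on machines for which $|I|n^2$ is itself polylogarithmic. For $p$-fair systems, the corresponding quantity is
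$$\frac{m}{p^{2d}}+\frac{m^d}{p^{d+1}}.$$

The lower bounds use the Teacher's freedom, as in [9], to return any counterexample. They do not determine the best polynomial factor in $n$ and $|I|$, and we have not evaluated the algorithm experimentally. Two questions remain open: whether the depth and exponent in Proposition 18 can be lowered to $2d'$ and $d'$, and how the cost depends on the number of choices along loop-free paths alone.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, pp. 299–347, 1993.

[3] F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann, "A new approach for active automata learning based on apartness," in *Proceedings of TACAS*, 2022, arXiv:2107.05419.

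[4] K. El-Fakih, R. Groz, M. N. Irfan, and M. Shahbaz, "Learning finite state models of observable nondeterministic systems in a testing context," in *Proceedings of ICTSS: Short Papers*, pp. 97–102, 2010.

[5] A. Khalili and A. Tacchella, "Learning nondeterministic Mealy machines," in *Proceedings of ICGI*, PMLR vol. 34, pp. 109–123, 2014.

[6] A. Pferscher and B. K. Aichernig, "Learning abstracted non-deterministic finite state machines," in *Proceedings of ICTSS*, LNCS vol. 12543, Springer, 2020.

[7] M. Volpato and J. Tretmans, "Approximate active learning of nondeterministic input output transition systems," *Electronic Communications of the EASST*, vol. 72, 2015.

[8] M. Tappler, B. K. Aichernig, G. Bacci, M. Eichlseder, and K. G. Larsen, "$L^*$-based learning of Markov decision processes (extended version)," arXiv:1906.12239, 2019.

[9] W. Pacharoen, T. Aoki, P. Bhattarakosol, and A. Surarerks, "Active learning of nondeterministic finite state machines," *Mathematical Problems in Engineering*, vol. 2013, Article ID 373265, 2013.

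[10] G. Luo, G. v. Bochmann, and A. Petrenko, "Test selection based on communicating nondeterministic finite-state machines using a generalized Wp-method," *IEEE Transactions on Software Engineering*, vol. 20, no. 2, pp. 149–162, 1994.

[11] M. P. Vasilevskii, "Failure diagnosis of automata," *Cybernetics*, vol. 9, no. 4, pp. 653–665, 1973.

[12] T. S. Chow, "Testing software design modeled by finite-state machines," *IEEE Transactions on Software Engineering*, vol. 4, no. 3, pp. 178–187, 1978.

[13] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, pp. 129–153, Princeton University Press, 1956.

[14] D. Angluin, "Negative results for equivalence queries," *Machine Learning*, vol. 5, no. 2, pp. 121–150, 1990.

[15] M. Musuvathi and S. Qadeer, "Iterative context bounding for systematic testing of multithreaded programs," in *Proceedings of PLDI*, pp. 446–455, 2007.

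[16] L. A. Levin, "Universal sequential search problems," *Problems of Information Transmission*, vol. 9, no. 3, pp. 265–266, 1973.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
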